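# The Limits of Invariance for Signed Root Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed root importance sampler is invariant under triangular reparameterizations. We determine the cost of any further invariance, for smooth problems on $\mathbb R^d$ whose likelihood can be transformed to normal form. Every group containing the triangular maps divides the coordinates into blocks, and the cost is governed by the largest block size $b$. Suppose first that the likelihood and a possibly improper prior are evaluated locally. Then an invariant unbiased estimator of the normalizing constant must inspect a set of dimension $b-1$, and this dimension suffices. With finitely many inspected points, therefore, not one further reparameterization can be admitted. Suppose next that a proper prior is known in full, and that invariance under permutations of a block of size $b\ge2$ is added. For a normal location model with sample size $n$, the best relative variance from $m$ evaluations and blockwise optimizations is of order $n^{b/2}/m$, once $m$ exceeds a multiple of $n^{b/2}$. When $b=d\ge2$, crude Monte Carlo from the prior has uniformly minimum variance among invariant unbiased estimators that use $m$ sequential evaluations.

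**Keywords:** Bayesian computation; Importance sampling; Invariance; Lower bounds; Signed root log-likelihood ratio

## 1 Introduction

The efficiency of a simulation method usually depends on the parameterization of the model. Kharroubi and Sweeting (2010), building on Sweeting (1995, 1996), constructed an importance sampler that avoids much of this dependence. It draws a standard normal vector and inverts the signed root log-likelihood ratio. With one parameter it behaves identically in all parameterizations. With several, it is invariant under triangular maps, in which the $i$th new coordinate depends on the first $i$ old ones, but it depends on the order of the coordinates. Later versions use exponential tilting to reduce the computational effort (Kharroubi and Sweeting, 2016; Kharroubi, 2018).

Other invariant methods either have a small invariance group or require more input. The samplers of Goodman and Weare (2010) are affine invariant. The dynamics underlying Girolami and Calderhead (2011) are coordinate-free, but need a metric on the parameter space. Idealized nested sampling (Skilling, 2006) is fully invariant, but assumes exact draws from the prior restricted to likelihood regions. Averaging the likelihood over draws from a proper prior is also fully invariant, and is very inefficient when the data are informative.

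This paper asks whether the economy of the signed root sampler is compatible with more invariance. For methods that see the model only through its likelihood and prior, the answer is no. If both functions are evaluated locally and the prior need not be normalized, the triangular group is maximal among the invariance groups of unbiased methods that inspect finitely many points. If a proper prior is known in full, more invariance is possible, but at a cost that grows polynomially with the sample size. In each setting we give a lower bound and a sampler that attains it, up to a constant factor in the second.

Hiding mass where an algorithm does not look is a classical device (Bakhvalov, 1959). The closest results that we know are the worst-case near-optimality of simple Monte Carlo over unstructured classes of densities (Mathé and Novak, 2007) and, in spirit, the no-free-lunch theorems of Wolpert and Macready (1997). Our variance bound differs in holding at each individual problem to which it applies, including the conjugate normal model. For a single block its constant is exact. The proofs also use Moser's (1965) method for transporting densities and the standard fragmentation of diffeomorphisms (Banyaga, 1997). We are not aware of earlier lower bounds on the cost of reparameterization invariance.

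The possible groups are described in §2. Locally evaluated priors are treated in §3 and fully known priors in §4, and §5 discusses the scope of the results. Proofs are collected in Appendices A–E.

## 2 Reparameterizations and their blocks

Notation is fixed in §2.1, where we also recall the signed root sampler. In §2.2 we show that every enlargement of its invariance group is described, on compact sets, by a partition of the coordinates.

### 2.1 Notation

Write $\theta=(\theta^1,\dots,\theta^d)\in\mathbb R^d$ and $\theta_i=(\theta^1,\dots,\theta^i)$. Smooth means infinitely differentiable. A *problem* is a pair $(L,\lambda)$ of smooth positive functions, the likelihood and the prior density, for which
$$c=\int L(\theta)\lambda(\theta)\,d\theta<\infty .$$
A reparameterization is a smooth diffeomorphism $\psi$ of $\mathbb R^d$. It produces the problem
$$\psi^*(L,\lambda)=\big(L\circ\psi,\ (\lambda\circ\psi)\,|\det D\psi|\big),$$
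which has the same value of $c$.

We call $i\in\{0,\dots,d\}$ a *cut* of $\psi$ if the first $i$ components of $\psi$ depend only on $\theta_i$. The induced map of $\mathbb R^i$ is then a diffeomorphism. Indeed, it is a surjective local diffeomorphism, and it is injective because $\psi^{-1}$ preserves connectedness.

A set $B$ of cuts containing $0$ and $d$ divides $\theta$ into consecutive blocks $x_1,\dots,x_s$, of sizes $b_1,\dots,b_s$. Put
$$b=\max_j b_j .$$
The diffeomorphisms having every cut in $B$ form a group $G_B$. When $b=1$ this is the triangular group $\mathcal T$, and when $b=d$ it is the group of all diffeomorphisms.

Let $L_0(\theta)=e^{-\|\theta\|^2/2}$, and let $\mathcal P_B$ be the class of problems for which
$$L=L(\hat\theta)\,L_0\circ\psi\quad\text{for some }\psi\in G_B. \tag{1}$$
Here $\hat\theta$ is the maximum likelihood estimate. If the coordinates before a cut in $B$ are fixed, such a likelihood has exactly one critical point in the remaining coordinates, and it is a nondegenerate maximum.

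When $b=1$, the map $\psi$ in (1) is, up to signs, the signed root transformation $r(\theta)$. The sampler of Kharroubi and Sweeting (2010) draws $R\sim N(0,I)$, sets $\theta=r^{-1}(R)$ and estimates $c$ by averaging copies of
$$(2\pi)^{d/2}L(\hat\theta)\,\lambda(\theta)/|\det Dr(\theta)|. \tag{2}$$

A *method* assigns a real random output to each problem in $\mathcal P_B$. It is *invariant* under $\psi\in G_B$ if the output always has the same distribution at $(L,\lambda)$ as at $\psi^*(L,\lambda)$. The maps under which a method is invariant form a group. A method is *unbiased* if its output always has expectation $c$. Thus (2) is unbiased and $\mathcal T$-invariant.

EXAMPLE 1. *Normal location model*

Let $L(\theta)=e^{-n\|\theta\|^2/2}$ and let $\lambda$ be the standard normal density. Then (2) is proportional to $e^{-\|R\|^2/(2n)}$, and an average $\hat c$ of $m$ copies has relative variance
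$$\frac{\operatorname{var}(\hat c)}{c^2}=\frac1m\left[\Big\{1+\frac1{n(n+2)}\Big\}^{d/2}-1\right]. \tag{3}$$
This remains true after any triangular reparameterization.

### 2.2 Groups containing the triangular maps

Let $G$ be any group of diffeomorphisms containing $\mathcal T$, and let $B$ be the set of cuts common to all its members. Then $G\subset G_B$, and $b\ge2$ unless $G=\mathcal T$. The following result is proved in Appendix A.

THEOREM 1. *For every $\psi\in G_B$ and every compact $K\subset\mathbb R^d$, some $g\in G$ coincides with $\psi$ on $K$.*

In particular, the only groups containing $\mathcal T$ that are closed under locally uniform convergence are the $2^{d-1}$ groups $G_B$. This parallels the classical description of the matrix groups that contain all invertible triangular matrices. Because Theorem 1 gives exact agreement on $K$, we shall not need to assume that a method depends continuously on the problem.

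## 3 Invariance with a locally evaluated prior

In this section the prior may be unnormalized or improper. We obtain a lower bound in §3.1 and construct a sampler that attains it in §3.2.

### 3.1 The set that must be inspected

Let $\omega$ denote the random seed of a method. We say that the method *inspects* the random compact set $S=S(L,\lambda,\omega)$ if every problem in its domain that agrees with $(L,\lambda)$ on a neighbourhood of $S$ gives the same output for that seed.

This definition allows derivatives of all orders. It also makes no charge for exact maximization or root finding when the answer can be verified locally. For example, one copy of (2) inspects at most $d+1$ points, namely the maximizers of $L$ with $\theta_0,\dots,\theta_d$ held fixed at their sampled values. Any algorithm that stops after finitely many evaluations of $L$, $\lambda$ and their derivatives also inspects a finite set.

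Let $G$ and $B$ be as in §2.2, and let $x$ be a block of size $b$.

THEOREM 2. *Suppose that $b\ge2$, and that at the problem $(L_0,1)$ a method inspects a set whose $(b-1)$-dimensional Hausdorff measure is almost surely zero. Let $\lambda'(\theta)=1+\kappa(\|x\|)$, where $\kappa\ge0$ is smooth with compact support in $(0,\infty)$. Then for every $\epsilon>0$ there is $g\in G$ such that the outputs at $(L_0,1)$ and $g^*(L_0,\lambda')$ coincide with probability at least $1-\epsilon$.*

*Consequently, if the method is $G$-invariant, its output has the same distribution at $(L_0,1)$ and $(L_0,\lambda')$.*

The two normalizing constants can differ by an arbitrarily large factor. The posterior distributions of the likelihood ratio statistic can also be made almost disjoint, so the difficulty extends to posterior probabilities. The first assertion does not assume invariance: it shows that accuracy cannot be uniform over $G$.

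COROLLARY 1. *Consider methods that inspect finite sets.*

*(i) If $G$ strictly contains $\mathcal T$, then no $G$-invariant method is unbiased, and no sequence of $G$-invariant methods is consistent for $c$ at every problem.*

*(ii) The same holds for methods invariant under $\mathcal T$ and under the exchange of one pair of adjacent coordinates, even if they are defined, and required to be invariant, only among problems with strongly concave log-likelihood.*

Proofs are in Appendix C. By part (ii), the order dependence of the signed root sampler cannot be removed without giving up its triangular invariance or inspecting infinitely many points.

### 3.2 Construction of a block sampler

Let $l_j(x_1,\dots,x_j)$ be the maximum of $\log L$ over the later blocks, with $l_0=\log L(\hat\theta)$. Define
$$\rho_j=\{2(l_{j-1}-l_j)\}^{1/2},\qquad \nu_j=\lambda\,|H_j|^{-1/2}.$$
Here $H_j$ is the negative Hessian of $\log L$ in the blocks after the $j$th, $|H_s|=1$, and $\nu_j$ is evaluated at the conditional maximizer. These are block versions of quantities used by Sweeting (1996) and Kharroubi and Sweeting (2010, §3.1).

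For $j=1,\dots,s$, with the earlier blocks already drawn, carry out the following steps.

1. Draw $R_j$ from the chi density $f_{b_j}$ on $b_j$ degrees of freedom.
2. Find the contour $\Gamma_j=\{x_j:\rho_j=R_j\}$ and compute the surface integral $A_j=\int_{\Gamma_j}\nu_j/\|\nabla_{x_j}\rho_j\|$.
3. Draw $x_j$ from $\Gamma_j$ with density proportional to $\nu_j/\|\nabla_{x_j}\rho_j\|$.

For a scalar block, $\Gamma_j$ is an antithetic pair of points and the integral is a sum. The estimator is
$$\hat c=L(\theta)\lambda(\theta)\prod_{j=1}^s\frac{A_j}{f_{b_j}(R_j)\,\nu_j}. \tag{4}$$

THEOREM 3. *On $\mathcal P_B$ the estimator (4) is unbiased and $G_B$-invariant. It inspects a finite union of compact manifolds of dimension at most $b-1$. If some member of $G_B$ makes the likelihood proportional to $L_0$ and places the prior between $A^{-1}$ and $A$, then $\hat c\le A^{2s}c$.*

The proof is in Appendix E. Theorems 2 and 3 identify $b-1$ as the exact dimension required, for every group $G\supset\mathcal T$.

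EXAMPLE 1. *Normal location model (continued)*

Each $\nu_j$ is constant on the sphere $\Gamma_j$, so the algorithm draws $\theta$ from $N(0,n^{-1}I)$. Formula (3) therefore holds for (4) after every reparameterization in $G_B$. The additional cost lies entirely in the operations on the contours.

## 4 Invariance with a fully known prior

One can escape Theorem 2 by sampling exactly from the prior. We therefore now restrict $\mathcal P_B$ to priors that are probability densities, and give the method the whole prior free of charge. Lower bounds are obtained in §4.1 and a matching scheme in §4.2.

### 4.1 Lower bounds

An *$m$-step method* learns about $L$ through at most $m$ operations, which may be chosen adaptively and at random. Each is of one of the following kinds.

- Evaluate $L$ and all its derivatives at a point.
- Find the maximizer of $L$ over the coordinates after a cut in $B$, with the earlier coordinates fixed. This includes finding $\hat\theta$.
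- For a block of size one, with the earlier coordinates fixed, find the point at which the signed root $\pm\rho_j$ takes a given value.

Write $x$ for a block of size $b$ and $z$ for all the other coordinates. We say that a problem *factorizes* if
$$L=L_1(x)L_2(z),\qquad\lambda=\lambda_1(x)\lambda_2(z),$$
where $L_1$ and $L_2$ have the form (1) for their own blocks and $\lambda_1,\lambda_2$ are probability densities. When $b=d$ every problem factorizes.

THEOREM 4. *Let $b\ge2$, and let $\hat c$ be an unbiased $m$-step method that is invariant under $\mathcal T$ and under permutations of the coordinates of $x$. Then, at every problem that factorizes,*
$$\frac{\operatorname{var}(\hat c)}{c^2}\ \ge\ \frac1m\,\frac{\operatorname{var}_{\lambda_1}(L_1)}{\{E_{\lambda_1}(L_1)\}^2}. \tag{5}$$
*In particular, when $b=d$, the average of $L$ over $m$ independent draws from the prior has minimum variance among these methods at every problem.*

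The proof is in Appendix D. It shows that, on a suitable family of problems, invariance makes $m$ evaluations no more informative than $m$ independent draws.

EXAMPLE 1. *Normal location model (continued)*

The bound (5) becomes
$$\frac{\operatorname{var}(\hat c)}{c^2}\ \ge\ \frac1m\left[\Big\{\frac{(n+1)^2}{2n+1}\Big\}^{b/2}-1\right], \tag{6}$$
which is asymptotic to $(n/2)^{b/2}/m$. For $d=b=2$ and $n=100$, the relative variance (3) is $1/(10200m)$, whereas (6) exceeds $49/m$. The only additional symmetry required in (6) is that the two parameters may be listed in either order.

Theorem 4 treats optimization over part of a block as a sequence of evaluations. The next result, proved in Appendix C, shows that the order $n^{b/2}$ persists under the more generous accounting of §3.1. It does not assume unbiasedness.

THEOREM 5. *Let $b\ge2$. Suppose that a method has the invariance of Theorem 4, knows the prior, and inspects the likelihood on at most $m$ points in the sense of §3.1. Let $(L,\lambda)$ be as in Example 1. For large $n$ there is a probability density $\lambda'$, with $\lambda/2\le\lambda'\le2\lambda$, whose normalizing constant satisfies $c'\ge(1+\delta)c$, while the output distributions at $(L,\lambda)$ and $(L,\lambda')$ are within $Cmn^{-b/2}$ in total variation. The constants $\delta,C>0$ depend only on $b$.*

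### 4.2 A matching scheme

With several blocks, crude Monte Carlo has relative variance of order $n^{d/2}/m$ in Example 1. We can reduce this to $n^{b/2}/m$ by treating the blocks in turn, using the selection device of Rosenbluth and Rosenbluth (1955).

Let $\pi_j$ be the prior density of $x_j$ given the earlier blocks, and fix an integer $M$. For $j=1,\dots,s$ proceed as follows.

1. If $b_j=1$, draw the signed root $r=\pm\rho_j$ from $N(0,1)$, solve for $x_j$ and put $Z_j=(2\pi)^{1/2}\pi_j(x_j)/|\partial r/\partial x_j|$.
2. If $b_j\ge2$, draw $M$ candidates independently from $\pi_j$. Let $Z_j$ be the average of their values of $e^{-\rho_j^2/2}$, and select $x_j$ with probabilities proportional to these values.

The estimator is
$$\hat c=L(\hat\theta)\,Z_1\cdots Z_s. \tag{7}$$

THEOREM 6. *The estimator (7) is unbiased and $G_B$-invariant, and uses at most $3dM+2$ steps. Suppose that, after a reparameterization in $G_B$, we have $L\propto e^{-n\|\theta\|^2/2}$ with $n\ge1$, every $\pi_j\le A$, and $\lambda\ge A^{-1}$ on the unit ball. Then the choice $M=\lceil n^{b/2}\rceil$ gives $E(\hat c^2)\le Cc^2$, where $C$ depends only on $d$ and $A$.*

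The proof is in Appendix E. Averaging independent copies gives relative variance $O(n^{b/2}/m)$ whenever $m\ge3dM+2$. In this range (6) is therefore sharp, up to a constant factor, for every block structure with $b\ge2$.

## 5 Discussion

The partial invariance found by Kharroubi and Sweeting (2010) cannot be enlarged within their computational setting. The reason is geometric. A likelihood contour in a scalar block consists of two points, and both can be examined. In a larger block the contour is connected, and a reparameterization can concentrate extra prior mass in an arbitrarily small part of it without changing the likelihood. Such maps may look contrived, but those used here are finite compositions of triangular maps and exchanges of coordinates. A method invariant under these familiar operations is invariant under all their compositions.

The lower bounds concern methods that see the model only through $L$ and $\lambda$. They do not apply to methods that are also given the Fisher information metric, a canonical parameter or the separate contributions of the observations. Theorem 2 uses the freedom to leave the prior unnormalized; normalized priors are covered by Theorems 4 and 5.

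We have not determined the best constant in (6) when there are several blocks. It would also be useful to know the cost of approximate invariance under reparameterizations with bounded derivatives.

## Appendix A: Proof of Theorem 1

By a *compact flow* we mean the time-one map of a smooth, compactly supported, time-dependent vector field. In this appendix $x$ is the last block, $k$ is its size and $\theta=(z,x)$.

LEMMA 1. *$G$ contains every compact flow whose vector field has zero $z$-component.*

*Proof.* Let $e_1,\dots,e_d$ be the coordinate vectors, and let $V(\theta)$ be the span of the vectors $Dg(g^{-1}\theta)e_d$, $g\in G$. Then $Dg(\theta)V(\theta)=V(g\theta)$ for all $g\in G$. Since $G$ contains the translations, $V$ is constant. Since it contains the invertible lower triangular matrices, $V=\operatorname{span}(e_{i+1},\dots,e_d)$ for some $i<d$.

The invariance of $V$ says that $i\in B$. On the other hand, the $x$-space is $G$-invariant and contains $e_d$, so it contains $V$. Hence $V$ is the $x$-space.

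Fix a point $\theta_*$. Choose $g_1,\dots,g_k\in G$ such that the flows
$$\Phi^a_t(\theta)=g_a(g_a^{-1}\theta+te_d),\qquad a=1,\dots,k,$$
have linearly independent velocities at $\theta_*$. These flows preserve $z$. If a smooth function $t(\theta)$ is supported in a fixed compact set and is sufficiently small in $C^1$, then $\theta\mapsto\Phi^a_{t(\theta)}(\theta)$ belongs to $G$, because it is conjugate by $g_a$ to a triangular map.

Let $f$ preserve $z$, be supported in a sufficiently small ball about $\theta_*$, and be sufficiently close to the identity in $C^1$. By the inverse function theorem,
$$f(\theta)=\Phi^k_{t_k(\theta)}\circ\cdots\circ\Phi^1_{t_1(\theta)}(\theta),$$
where the $t_a$ are smooth, small in $C^1$ and supported in that ball. Let $f_a$ be the corresponding composition of the first $a$ factors, with $f_0$ the identity. Each $f_a$ is close to the identity in $C^1$ and so is a diffeomorphism. Moreover
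$$f_a\circ f_{a-1}^{-1}(\theta)=\Phi^a_{t_a(f_{a-1}^{-1}\theta)}(\theta),$$
and this map belongs to $G$. Thus $f\in G$.

Next let $f$ preserve $z$ and be supported in an arbitrary fixed compact set. Cover this set by finitely many balls as above, take a subordinate partition of unity $\chi_1,\dots,\chi_N$ and put
$$F_a=\mathrm{id}+(\chi_1+\dots+\chi_a)(f-\mathrm{id}).$$
If $f$ is close enough to the identity in $C^1$, each $F_{a-1}^{-1}\circ F_a$ is a map of the kind just treated, so $f=F_N\in G$. Finally, subdividing the time interval expresses a compact flow as a composition of such maps. ∎

We prove the theorem by induction on the number of blocks. The maps induced by $G$ on the $z$-space form a group that contains the triangular maps and has blocks $x_1,\dots,x_{s-1}$. Let $K'$ be a closed ball, centred at zero, whose interior contains the projection of $K$ on that space. By induction there is $g\in G$ inducing the same map as $\psi$ on $K'$. If $s=1$, take $g$ to be the identity.

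For $z\in K'$ we then have $g^{-1}\psi(z,x)=(z,h_z(x))$, where $h_z$ is a diffeomorphism of $\mathbb R^k$. Composing $g$ with a reflection if necessary, we may assume that $h_z$ preserves orientation.

The family $h_z$ can be joined smoothly to the identity through families of diffeomorphisms. First contract it to $h_0$ using $h_{tz}$. Then use $h_0(0)+\{h_0(tx)-h_0(0)\}/t$ to reach an affine map. Finally join that map to the identity through affine maps.

Multiply the velocity field of this deformation by a cutoff that has compact support over the interior of $K'$ and equals one on all trajectories starting in $K$. The resulting compact flow $f$ agrees with $g^{-1}\psi$ on $K$. By Lemma 1, $g\circ f\in G$, and this map agrees with $\psi$ on $K$. ∎

## Appendix B: Moving prior mass

Let $x\in\mathbb R^b$ with $b\ge2$. Write $x=\rho u$ with $\|u\|=1$, and let $du$ be the uniform probability measure on the unit sphere. We write a prior in polar form as $\Lambda(\rho,u)\,d\rho\,du$.

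LEMMA 2. *Let $\Lambda$ and $\Lambda'$ be smooth positive priors that agree outside a compact annulus not containing the origin.*

*(i) If $\int(\Lambda'-\Lambda)\,du=0$ for every $\rho$, there is a compact flow that preserves $\rho$ and pulls $\Lambda'$ back to $\Lambda$. All its intermediate maps preserve $\rho$.*

*(ii) If $\int(\Lambda'-\Lambda)\,d\rho=0$ for every $u$, there is a compact flow that preserves $u$ and pulls $\Lambda'$ back to $\Lambda$. Its restriction to a ray depends only on the two priors on that ray, and is the identity if they agree there.*

*Proof.* Put $\Lambda_t=(1-t)\Lambda+t\Lambda'$. Part (i) is Moser's (1965) argument, applied on each sphere. Since the sphere is connected, the equation $\Delta_uv=\Lambda-\Lambda'$ has a unique solution of mean zero for each $\rho$. This solution is smooth in $(\rho,u)$ and vanishes outside the annulus. The tangential field $X_t=\nabla_uv/\Lambda_t$ satisfies
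$$\partial_t\Lambda_t+\operatorname{div}_u(\Lambda_tX_t)=0,$$
so its flow at time $t$ pulls $\Lambda_t$ back to $\Lambda$.

For (ii), define $\sigma_t(\rho,u)$ by
$$\int_0^{\sigma_t(\rho,u)}\Lambda_t(y,u)\,dy=\int_0^\rho\Lambda(y,u)\,dy.$$
The maps $(\rho,u)\mapsto(\sigma_t,u)$ form a smooth family of diffeomorphisms that starts at the identity and equals the identity outside the annulus. The map at $t=1$ has the required properties. ∎

When $x$ is a block of $\theta$, we extend these maps by leaving the other coordinates fixed. The extensions belong to $G_B$.

They also belong to any group containing $\mathcal T$ and the permutations of $x$. To see this, consider the members of such a group that act on $x$ alone. They form a group of diffeomorphisms of $\mathbb R^b$ that contains the triangular maps and has a single block, so Lemma 1 applies to it.

## Appendix C: Proofs of Theorem 2, Corollary 1 and Theorem 5

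*Proof of Theorem 2.* Let $S$ be the set inspected at $(L_0,1)$, and put
$$S'=\{x/\|x\|:\ \theta\in S,\ \|x\|\in\operatorname{supp}\kappa\}.$$
This is a Lipschitz image of a compact subset of $S$. It is therefore compact and, almost surely, a null subset of the sphere. By Fubini's theorem there is a direction $u_0$ with $P(u_0\in S')=0$. We can thus choose a closed cap $U$ about $u_0$ and a closed ball $K$ such that
$$P(S'\cap U=\emptyset,\ S\subset\operatorname{int}K)\ge1-\epsilon. \tag{8}$$

Take a smooth function $a\ge0$ supported in $U$ with $\int a\,du=1$, and let $\lambda_a=1+a(u)\kappa(\rho)$. The priors $\lambda_a$ and $\lambda'$ have the same integral over each sphere. Lemma 2(i) gives $\psi\in G_B$ with
$$\psi^*(L_0,\lambda')=(L_0,\lambda_a).$$
By Theorem 1, some $g\in G$ equals $\psi$ on $K$. On the event in (8), $g^*(L_0,\lambda')$ agrees with $(L_0,1)$ near $S$, so the outputs coincide.

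If the method is $G$-invariant, the output distributions at $(L_0,1)$ and $(L_0,\lambda')$ are then within $\epsilon$ in total variation. Since $\epsilon$ is arbitrary, they are equal. ∎

*Proof of Corollary 1.* Part (i) follows on taking any nonzero $\kappa$.

For (ii), let $x$ consist of the two adjacent coordinates. The preceding proof compares $(L_0,1)$ with $(L_0,\lambda_a)$, and both problems have strongly concave log-likelihood. It therefore suffices to pass from $(L_0,\lambda')$ to $(L_0,\lambda_a)$ by triangular maps and exchanges without leaving this class.

Subdivide the flow of Lemma 2(i) into maps $f=(f^1,f^2)$ of the plane that preserve $\|x\|$ and are close to the identity in $C^2$. Put $f'(x)=(f^1(x),x^2)$ and $f''=f\circ(f')^{-1}$, so that $f=f''\circ f'$. The map $f''$ is triangular, and $f'$ is a triangular map conjugated by the exchange.

Up to that exchange, the only likelihoods encountered are $L_0$ and $L_0\circ f''$. The second has strongly concave logarithm, because $f''$ is supported in a fixed compact subset of the plane and is close to the identity in $C^2$. ∎

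*Proof of Theorem 5.* Fix a nonzero smooth $\kappa$, supported in $(1,2)$, with $0\le\kappa\le1$. Put
$$\lambda'=\lambda\{1+\kappa(\sqrt n\rho)-\epsilon_n\kappa(\rho)\},\qquad \epsilon_n=\frac{E_\lambda\kappa(\sqrt n\rho)}{E_\lambda\kappa(\rho)}=O(n^{-b/2}).$$
For large $n$ this is a probability density between $\lambda/2$ and $2\lambda$. Under the original posterior, $x\sim N(0,(n+1)^{-1}I)$. Hence $c'/c\to1+E\kappa(\|Z\|)>1$, where $Z$ is standard normal in $\mathbb R^b$.

Take a closed cap $U$ of measure $4\epsilon_n$ and a smooth function $a$ supported in it, with $\int a\,du=1$ and $0\le a\le1/(2\epsilon_n)$. Then
$$\lambda_a=\lambda+a(u)(\lambda'-\lambda)\ge\lambda/2.$$
This prior has the same spherical integrals as $\lambda'$ and the same integrals along rays as $\lambda$. Apply both parts of Lemma 2 to the factors depending on $x$. By invariance, the output distribution at $(L,\lambda')$ equals that at $(L\circ\eta,\lambda)$, where $\eta$ is the identity near $x=0$ and outside the cone over $U$.

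If $U$ is placed uniformly at random, the cone contains any given point with $x\ne0$ with probability $4\epsilon_n$. For some position of $U$, the outputs at $(L,\lambda)$ and $(L\circ\eta,\lambda)$ therefore coincide with probability at least $1-4m\epsilon_n$. ∎

## Appendix D: Proof of Theorem 4

By (1), there are coordinates on the $x$-space in which $L_1$ is proportional to $e^{-\rho^2/2}$. We use the associated polar coordinates $(\rho,u)$ to describe our maps. A compact flow remains a compact flow under a change of coordinates, so the method is invariant under the maps supplied by Lemma 2.

The factors $L_2$ and $\lambda_2$ stay fixed throughout and are suppressed. We divide $c$ and $\hat c$ by $\int L_2\lambda_2$, and write $\Lambda$ for the polar form of $\lambda_1$.

*A finite-dimensional family of problems.* Choose a nonzero smooth function $\chi(\rho)$ with compact support in $(0,\infty)$ and $0\le\chi<1$. Put
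$$W(u)=\int\chi\Lambda\,d\rho,\qquad \alpha=\int W\,du,\qquad \mu(du)=\alpha^{-1}W(u)\,du.$$
A smooth partition of unity in $\rho$ gives
$$\int\chi\Lambda\,du=\alpha\sum_{k=1}^Jp_kh_k(\rho),$$
where $p$ is a probability vector with positive entries and the $h_k$ are smooth probability densities. Their supports lie in $\operatorname{supp}\chi$ and can be made as short as we wish.

For a smooth map $a$ from the sphere to the probability simplex in $\mathbb R^J$, define
$$\Lambda_a=(1-\chi)\Lambda+W(u)\sum_ka_k(u)h_k(\rho),\qquad \bar a=\int a\,d\mu.$$
Each $\Lambda_a$ is a smooth positive probability density. Its spherical integrals depend only on $\bar a$, and they equal those of $\Lambda$ when $\bar a=p$.

By Lemma 2(i), the output distribution at $(L_1,\Lambda_a)$ depends only on $q=\bar a$. We denote it by $Q_q$. Then $Q_p$ is the output distribution at the original problem. By unbiasedness, $Q_q$ has mean
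$$c(q)=c+\alpha\sum_k(q_k-p_k)\ell_k,\qquad \ell_k=\int L_1h_k\,d\rho. \tag{9}$$

The priors $\Lambda_a$ and $\Lambda$ also satisfy the condition of Lemma 2(ii). Hence $Q_{\bar a}$ is the output distribution at
$$P_a=(L_1\circ\eta_a,\Lambda),$$
where the action of $\eta_a$ on the ray $u$ depends on $a$ only through $a(u)$.

All the problems $P_a$ have the same prior and the same likelihood near the mode. By factorization, steps of the second and third kinds give the same answers for all of them. If $a$ equals the vertex $e_k$ of the simplex near the direction of an evaluation point, the result of that evaluation is determined by the point and by $k$. We call this the answer of type $k$.

*Reduction to independent observations.* Fix the seed and follow the method through every sequence of answers of types $1,\dots,J$, stopping wherever it is undefined. At most $mJ^m$ evaluation points arise. Let $\tau$ be the expected counting measure of their directions, omitting points with $\rho=0$. This is a finite measure on the sphere.

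Partition the sphere into latitude bands of small $\mu$-measure whose boundaries are $\tau$-null. This is possible because only countably many latitudes have positive $\tau$-measure. For the $i$th band choose a smooth function $0\le\zeta_i\le1$, supported in its interior and equal to one except near its boundary. Let $E$ be the set of directions near which no $\zeta_i$ is identically one. We can make $\tau(E)+\mu(E)$ arbitrarily small.

Fix $q$ in the interior of the simplex and $0<\delta<1$. Independently for each band, leave it unlabelled with probability $\delta$, and otherwise give it a label $k_i$ drawn from $q$. Set
$$a=q+\sum_{i\ \mathrm{labelled}}\zeta_i\,(e_{k_i}-q)+\sum_{i\ \mathrm{unlabelled}}\zeta_i\,v,$$
where
$$v=-\frac{\sum_{i\ \mathrm{labelled}}\mu(\zeta_i)(e_{k_i}-q)}{\sum_{i\ \mathrm{unlabelled}}\mu(\zeta_i)}$$
and $\mu(\zeta_i)=\int\zeta_i\,d\mu$. This choice of $v$ makes $\bar a=q$.

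As the largest band mass and $\mu(E)$ tend to zero, the numerator of $v$ tends to zero and the denominator tends to $\delta$, in probability. So, with probability tending to one, $v$ is defined and $q+v$ lies in the simplex, in which case $a$ takes values in the simplex. On the exceptional event, use $a\equiv q$ instead. For every realization of $a$, the output distribution at $P_a$ is exactly $Q_q$.

Compare this with the following experiment. Draw $m$ independent labels from $q$. Run the method, assigning the next unused label whenever it enters a new band, and answering each evaluation according to the label of its band. The output is a randomized function of the $m$ labels, and this function does not depend on $q$.

The two experiments can be coupled to agree unless the exceptional event occurs, an evaluation falls in $E$, or an unlabelled band is entered. The last two events contribute at most $\tau(E)+m\delta$ to the probability of disagreement. Choosing first $\delta$, then the partition and then the $\zeta_i$, we can approximate $Q_q$ arbitrarily well in total variation. The same choices serve for any two given values of $q$.

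*The variance bound.* Put $\bar\ell=\sum_kp_k\ell_k$ and $V=\sum_kp_k(\ell_k-\bar\ell)^2$, which is positive for a sufficiently fine partition of unity. For small $\epsilon>0$ take
$$q_k=p_k\{1+\epsilon(\ell_k-\bar\ell)\}.$$
The likelihood ratio of $m$ independent labels from $q$, relative to $p$, has variance $(1+\epsilon^2V)^m-1$ under $p$. Apply the Cauchy–Schwarz inequality as in Chapman and Robbins (1951), and pass to the limit in the approximation above. For every bounded measurable $F$ we obtain
$$(E_{Q_q}F-E_{Q_p}F)^2\le\{(1+\epsilon^2V)^m-1\}\operatorname{var}_{Q_p}(F).$$

Take $F$ to be the output truncated to $[-T,T]$, which does not increase its variance, and let $T\to\infty$. By (9), $c(q)-c=\alpha\epsilon V$. Therefore
$$\operatorname{var}(\hat c)\ \ge\ \lim_{\epsilon\to0}\frac{\alpha^2\epsilon^2V^2}{(1+\epsilon^2V)^m-1}=\frac{\alpha^2V}{m}.$$

Finally let $\chi$ increase to one and let the supports of the $h_k$ shrink. Then $\alpha\to1$. Since $L_1$ is a bounded and uniformly continuous function of $\rho$, we also have $V\to\operatorname{var}_{\lambda_1}(L_1)$. This proves (5).

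When $b=d$, the average over prior draws is an unbiased $m$-step method that is invariant under all diffeomorphisms, and it attains (5). ∎

## Appendix E: Proofs of Theorems 3 and 6

*Proof of Theorem 3.* By the coarea formula, the conditional density of $x_j$ is $f_{b_j}(\rho_j)\nu_j/A_j$, which is positive almost everywhere. Thus (4) is $L\lambda$ divided by the sampling density, and is unbiased.

Under a map in $G_B$, conditional maximizers correspond to one another, so $\rho_j$ transforms as a scalar. At a conditional maximizer, $H_j$ transforms to $D^TH_jD$, where $D$ is the Jacobian matrix in the later blocks. The resulting factor $|\det D|^{-1}$ in $\nu_j$ cancels the corresponding factor in the transformed prior. Hence $\nu_j$ transforms as a density in $(x_1,\dots,x_j)$.

Step 3 draws from the conditional distribution of $\nu_j\,dx_j$ given $\rho_j$. The sampling distribution therefore transforms with the parameter, and (4) has an invariant distribution.

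Let $S$ consist of $\hat\theta$ and the contours $\Gamma_j$, each completed by the sampled earlier blocks and the maximizing later blocks. Consider another problem in $\mathcal P_B$ that agrees with the given one near $S$. Uniqueness of critical points shows that it has the same mode and the same conditional maximizers along these contours.

Inductively, its $j$th contour contains $\Gamma_j$. Both contours are embedded spheres of dimension $b_j-1$, so they coincide. The values of $\nu_j$ and $\nabla_{x_j}\rho_j$ on them also coincide. With a fixed rule for converting the seed into a draw from a given distribution, the outputs are equal. Thus the method inspects $S$.

Lastly, if $L\propto L_0$ then $\nu_j=\lambda(x_1,\dots,x_j,0)$. Writing $\bar\nu_j$ for its average over the sphere $\Gamma_j$, we obtain
$$\hat c=(2\pi)^{d/2}L(\hat\theta)\,\bar\nu_s\prod_{j<s}\frac{\bar\nu_j}{\nu_j}\le(2\pi)^{d/2}L(\hat\theta)A^{2s-1}.$$
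Since $c\ge(2\pi)^{d/2}L(\hat\theta)/A$, the stated bound follows. ∎

*Proof of Theorem 6.* Let $E_j$ denote expectation given everything generated before block $j$. For either kind of block and any nonnegative measurable $F$,
$$E_j\{Z_jF(x_j)\}=\int e^{-\rho_j^2/2}F(x_j)\,\pi_j(x_j)\,dx_j.$$
Because $\prod_je^{-\rho_j^2/2}=L/L(\hat\theta)$ and $\prod_j\pi_j=\lambda$ almost everywhere, iteration gives $E(\hat c)=c$.

Under $G_B$, $\rho_j$ transforms as a scalar and $\pi_j$ as a density in $x_j$. Together with the symmetry of the normal distribution, this proves invariance. Finding $L(\hat\theta)$ takes two steps, a scalar block takes three, and any other block takes $2M$.

By invariance, we may compute the second moment in the coordinates of the hypothesis. Put $\beta_j=A(2\pi/n)^{b_j/2}$. For a scalar block, $Z_j\le\beta_j$. For any other block, each term in the average $Z_j$ lies in $[0,1]$ and has mean at most $\beta_j$, so
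$$E_j(Z_j^2)\le\beta_j^2+\beta_j/M.$$
In both cases $E_j(Z_j^2)\le C_1n^{-b_j}$, where $C_1$ depends only on $d$ and $A$. Hence $E(\hat c^2)\le C_1^sL(\hat\theta)^2n^{-d}$. On the other hand,
$$c\ \ge\ \frac{L(\hat\theta)}{A}\,n^{-d/2}\int_{\|y\|\le1}e^{-\|y\|^2/2}\,dy,$$
which completes the proof. ∎
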